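# On spurious clusters in σ-stable Poisson–Kingman normal mixtures and a threshold for their suppression

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric mixtures create small spurious clusters, and the usual remedy is to report a summary of the posterior co-clustering probabilities. We study this remedy for the class $\mathcal Q$ of randomized normalized generalized Gamma processes. The setting is the univariate normal location model with unit kernel variance, base measure $N(0,s^2)$, and data from a finite mixture of the kernel. Below an explicit critical value of $s^2$, the co-clustering probabilities converge, uniformly over pairs, to those of an oracle who knows the true mixture. The complete linkage dendrogram cut at 0.95 then recovers the number of components, provided that there are at most two or that they are sufficiently separated. For the normalized generalized Gamma process the critical value is $(1+\sigma)/\{\sigma(3+\sigma)\}$, and it is sharp: above it, polynomially many spurious groups survive every fixed cut. For the two parameter Poisson–Dirichlet process with $\theta\ge0$, recovery holds on the strictly larger range $s^2<1/\sigma$.

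**Keywords** Bayesian nonparametrics · Complete linkage · Normalized generalized Gamma process · Number of components · Posterior similarity matrix · Two parameter Poisson–Dirichlet process

## 1 Introduction

Since Lo (1984), much of Bayesian clustering has been based on mixtures directed by a discrete random probability measure $P$. The basic example is

$$
Y_i\mid X_i\overset{\rm ind}{\sim}N(X_i,1),\qquad X_i\mid P\overset{\rm iid}{\sim}P,\qquad i=1,\dots,n,\tag{1}
$$

where the atoms of $P$ are drawn from $\alpha_0=N(0,s^2)$. Ties among the $X_i$'s define a partition $\Pi_n$ of the sample.

When the data come from a finite mixture, the posterior of $|\Pi_n|$ is typically inconsistent for the number of components. See Miller and Harrison (2014) for the two parameter Poisson–Dirichlet (PD) process, and Alamichel et al. (2024) for Gibbs-type priors. In practice, however, one reports a single clustering, often computed from the posterior probabilities that two observations share a cluster. See, e.g., Medvedovic et al. (2004), Fritsch and Ickstadt (2009) and Wade and Ghahramani (2018).

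Favaro et al. (2015) took this route for a class $\mathcal Q$ of priors which contains the PD process and the normalized generalized Gamma (GG) process. They observed that summaries can often suppress the spurious clusters, and they cut a complete linkage dendrogram at height 0.95. Their motivating question was whether either process has an inferential advantage over the other.

We show that the observation and the question are linked. In model (1), suppression is governed by a critical base variance, which depends on $\sigma$ and on one exponent of the prior. It is smallest for the normalized GG process and largest for the PD process. Between these two values, and under the conditions of Theorem 7, the same summary of the same data gives the true number of components under the PD process and at least $n^c$ groups under the normalized GG process.

The closest positive results concern other procedures. Rousseau and Mengersen (2011) showed that overfitted finite mixtures can empty their extra components. Guha et al. (2021) estimated the number of components by merging and truncating a posterior draw of $P$, using a known contraction rate. For Dirichlet process mixtures, Ascolani et al. (2023) obtained consistency in certain models by randomizing the concentration parameter, Ascolani (2026) studied the concentration of the mixing measure, and Rajkowski (2019) studied the modal partition. Dombowsky and Dunson (2025) compared the kernels assigned to two observations, rather than their labels. We are not aware of an earlier consistency theorem, or threshold, for the co-clustering dendrogram.

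Contraction of $P$ does not settle the matter. It allows a component to be shared among several nearby atoms, which changes the co-clustering probabilities. It also does not control the most extreme observations, any one of which can add a group to the dendrogram.

Sect. 2 introduces the priors and the summary, and Sect. 3 states the results. The main proofs are in the two appendices.

## 2 Preliminaries

### 2.1 The class $\mathcal Q$

Fix $\sigma\in(0,1)$ and let $\rho(m)=\sigma m^{-1-\sigma}/\Gamma(1-\sigma)$. For $K>0$, let $\mathbb P_K$ be the law of the completely random measure $M=\sum m\delta_x$ whose atoms $(m,x)$ form a Poisson process with intensity $K\rho(m)\,dm\,\alpha_0(dx)$. Write $|M|=M(\mathbb R)$. Given a distribution $F$ on $[0,\infty)$, put

$$
h(t)=\int e^{\tau^\sigma-\tau t}F(d\tau).\tag{2}
$$

The prior $\mathcal Q_{\sigma,F}$ is the law of $M/|M|$ under $h(|M|)\mathbb P_1(dM)$. It is a σ-stable Poisson–Kingman model (Pitman 2003). The class originates in Proposition 21 of Pitman and Yor (1997), and it is the Poisson–Gamma class of James (2013).

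**Definition 1** Let $\gamma\in[0,1]$. The prior has *index at most* $\gamma$ if $h(t)\ge\exp(-t^{\gamma+o(1)})$ as $t\to\infty$. It has *index* $\gamma>0$ if, in addition, $h(t)\le\exp(-t^{\gamma-o(1)})$. Index $0$ means index at most $0$.

By (2), every prior in $\mathcal Q$ has index at most 1.

**Example 2** The PD process with $\theta\ge0$ has $h(t)\propto t^{-\theta}$, and hence index 0. The log-normal $F$ used in the data analysis of Favaro et al. (2015) also gives index 0.

**Example 3** The normalized GG process (Lijoi et al. 2007) corresponds to $F=\delta_\tau$ with $\tau>0$. It has index 1.

### 2.2 Posterior summaries

Let $\phi$ be the standard normal density and $\phi_x=\phi(\cdot-x)$. Throughout, the observations are independent with density

$$
f_0=\sum_{j=1}^kw_j\phi_{\xi_j},\qquad w_j>0,\quad \xi_1<\dots<\xi_k.\tag{3}
$$

An oracle assigns $y$ to component $j$ with probability $r_j(y)=w_j\phi_{\xi_j}(y)/f_0(y)$. Its co-clustering probability is $S_0(y,y')=\sum_jr_j(y)r_j(y')$. The posterior counterpart is $S_{ii'}=\Pr[X_i=X_{i'}\mid\mathbf Y]$.

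The similarity of two groups of observations is the least $S_{ii'}$ with one index in each group. Complete linkage starts from singletons and repeatedly merges two groups of greatest similarity, with ties broken arbitrarily. We stop when no similarity exceeds $\delta\in(0,1)$, and write $\hat k_n(\delta)$ for the number of groups. The cut at height 0.95 is $\delta=0.05$.

## 3 Suppression of spurious clusters

### 3.1 Posterior analysis

For a finite measure $M$, put

$$
z_M=\frac{M*\phi}{nf_0},\qquad L(M)=\sum_{i=1}^n\log z_M(Y_i)-|M|+n.
$$

The next proposition restates the augmentation of James et al. (2009) and Favaro et al. (2015). In the notation of the latter, $K=(\mathcal T+U)^\sigma$.

**Proposition 4** *The posterior of $P$ is the law of $M/|M|$, where $(K,M)$ has law proportional to*

$$
\pi_n(K)\frac{dK}{K}\,e^{L(M)}\,\mathbb P_K(dM),\qquad \pi_n(K)=\int e^{\tau^\sigma}(1-\tau K^{-1/\sigma})_+^{n-1}F(d\tau).\tag{4}
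$$

*Given $\Pi_n$, the density of $K$ is proportional to $\pi_n(K)K^{|\Pi_n|-1}e^{-K}$.*

*Proof* Let $\mu$ be the unnormalized prior measure. Insert $|\mu|^{-n}=\int_0^\infty u^{n-1}e^{-u|\mu|}du/\Gamma(n)$ in the likelihood, and set $M=(\tau+u)\mu$ and $K=(\tau+u)^\sigma$. This gives (4). The same substitution in Proposition 8 of Favaro et al. (2015) gives the last claim. ∎

Call $p_{m,x}(y)=m\phi_x(y)/(M*\phi)(y)$ the *share* of the atom $(m,x)$ at $y$. Given $M$, the allocations are independent. Hence, for $i\ne i'$,

$$
S_{ii'}=S(Y_i,Y_{i'}),\qquad S(y,y')=\mathbb E\Big[\sum_{(m,x)}p_{m,x}(y)p_{m,x}(y')\,\Big|\,\mathbf Y\Big].\tag{5}
$$

For $\gamma\in[0,1]$ define

$$
a=\frac{\sigma+\gamma(1-\sigma)}{2\sigma+\gamma(2-\sigma)}\in\Big[\frac1{2+\sigma},\frac12\Big],\qquad s_\gamma^2=\frac{a(1-a)}{1-2a+\sigma a^2}.\tag{6}
$$

**Theorem 5** *Consider model (1) with a prior in $\mathcal Q$ and data from (3). Each of the following holds, for some $c>0$, with probability tending to one.*

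*(i) If the prior has index at most $\gamma$ and $s<s_\gamma$, then*

$$
\max_{i\ne i'}|S_{ii'}-S_0(Y_i,Y_{i'})|\le n^{-c}.\tag{7}
$$

*(ii) If the prior has index $\gamma>0$ and $s>s_\gamma$, then at least $n^c$ observations $i$ satisfy $\max_{i'\ne i}S_{ii'}\le n^{-c}$.*

*(iii) If the prior has index $0$, and $s>0$ and $b\in(0,1)$ are arbitrary, then (7) holds after omitting at most $n^b$ observations from the maximum.*

**Example 6** The extreme values of (6) are

$$
s_0^2=\frac1\sigma,\qquad s_1^2=\frac{1+\sigma}{\sigma(3+\sigma)}.
$$

Thus (7) holds for every $F$ when $s<s_1$. For $s_1<s<s_0$, it holds for every PD process with $\theta\ge0$ and fails for every normalized GG process with $\tau>0$. When $\sigma=1/2$, this range is $6/7<s^2<2$.

The following heuristic explains (6). The spurious atoms carry a fraction $\varepsilon=n^{-a}$ of the mass. If their profile is normal with variance $v$, a further unit of mass at $x$ costs about $u(x)=\varepsilon e^{vx^2/2}$ in log-likelihood. A stable measure responds to this cost with a profile proportional to $u^{\sigma-1}\alpha_0$, so that $1/v=1/s^2+(1-\sigma)v$. At the largest observation, the ratio of spurious to true density is then $\varepsilon n^{v/(1+v)}$. This equals one when $s=s_\gamma$.

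### 3.2 The dendrogram

**Theorem 7** *Assume the conditions of Theorem 5(i). Then $\hat k_n(\delta)=k$ with probability tending to one in each of the following cases:*

*(a) $k=1$;*

*(b) $k=2$ and $\delta<1/2$;*

*(c) $k\ge3$, $\delta<1/4$ and $\min_j(\xi_{j+1}-\xi_j)\ge D$, where $D<\infty$ depends only on $\delta$ and $\min_jw_j$.*

The separation in (c) does not grow with $n$. A different reading of the same matrix needs no separation.

**Corollary 8** *The following hold with probability tending to one.*

*(i) Under the conditions of Theorem 5(i), exactly $k$ eigenvalues of $(S_{ii'})$ exceed $n/\log n$.*

*(ii) Under the conditions of Theorem 5(ii), every fixed cut $\delta$ leaves at least $n^c$ singleton groups.*

*(iii) Under a prior of index $0$, for any $s>0$, $b>0$ and $\delta<1/k$, the cut leaves at most $n^b$ singleton groups.*

*Proof* The matrix $n^{-1}(S_0(Y_i,Y_{i'}))$ has rank at most $k$. Its leading eigenvalues converge to those of the nonsingular matrix $(\int r_jr_{j'}f_0)$, so (7) and Weyl's inequality give (i). Part (ii) is immediate.

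For (iii), cover the simplex by finitely many small cells. Since $\sum_jr_j^2\ge1/k>\delta$, two observations that are not omitted in Theorem 5(iii), and whose vectors $(r_j)$ share a cell, cannot both be singletons. ∎

For index 0 we prove that $s<s_0$ is sufficient for (7), but not that it is necessary. We do not treat the boundary $s=s_\gamma$, unknown kernel variances or multivariate kernels.

## Appendix A: Proof of Theorem 5

Put $\ell=(2\log n)^{1/2}$, $R=1+\max_j|\xi_j|$ and $W=[-\ell-R,\ell+R]$. An atom is *outer* if $|x|>R$, and *inner* otherwise. We write $z=z_M$ and $f(B)=\int_Bf$. Note that $n\phi_x(W^c)\le1$ for $|x|\le R$.

Let $\omega=n^\eta$. We write $A\lessapprox B$ if $A\le\omega^CB$ for large $n$, and $A\approx B$ if also $B\lessapprox A$. Constants $C$ and $c$ do not depend on $n$, $K$ or $\eta$. Only finitely many occur, and $\eta>0$ is chosen last, small in terms of them. In particular, $e^{O(\ell)}\approx1$ and, on $W$,

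$$
f_0(y)\approx e^{-y^2/2}\gtrapprox1/n,\qquad \phi_x(y)/f_0(y)\approx e^{xy-x^2/2}.
$$

A statement holds *w.h.p.* if, on data events of probability tending to one, it fails with posterior probability at most $(\log n)^C/\omega$.

We use two classical tools. The *rule of signs* (Karlin 1968) states that an everywhere convergent Laplace transform of a nonzero signed measure has no more real zeros, counted with multiplicity, than the measure has sign changes. The *Mecke formula* (Last and Penrose 2017) expresses the mean of a sum over distinct Poisson atoms as an integral over inserted atoms. For the posterior given $K$, its one-atom form is

$$
\mathbb E\sum_{(m,x)}g(m,x,M-m\delta_x)=\mathbb E\int g(m,x,M)\,e^{L(M+m\delta_x)-L(M)}K\rho(m)\,dm\,\alpha_0(dx),\quad g\ge0.\tag{8}
$$

### A.1 The likelihood

Define $H(M)^2=n\int_W(\sqrt z-1)^2f_0+(M*\phi)(W^c)$.

**Lemma 9** *With probability tending to one, all observations lie in $W$ and the following hold. For every $g\ge0$ on $W$ whose superlevel sets are unions of at most $2k+1$ intervals,*

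$$
\Big|\sum_ig(Y_i)-n\int_Wgf_0\Big|\lessapprox\Big(n\int_Wg^2f_0\Big)^{1/2}+\sup g.\tag{9}
$$

*For every $M$, $L(M)\le\omega^C-cH(M)^2$. If $z\ge1/2$ on $W$, then also $L(M)\ge-\omega^C-CH(M)^2$.*

*Proof* We have $nf_0(W^c)\to0$. Bernstein's inequality, with a union bound over a grid of quantiles, shows that every interval $I$ contains $nf_0(I)$ observations up to an error $\omega(1+\sqrt{nf_0(I)})$. Apply this to $\{g>t\}$ and integrate over $t$. Use $f_0(g>t)\le1$ for $t\le n^{-1/2}\sup g$, and Chebyshev's inequality for larger $t$. This gives (9).

By the rule of signs, $z-t$ has at most $2k$ zeros unless it vanishes identically. So (9) applies to the positive and negative parts of $g=\max(\log z,-2)$. Now $z-1-g$ lies between two positive multiples of $(\sqrt z-1)^2$. Also $g^2\le C(\sqrt z-1)^2$ and $\sup_W|g|\le C\log(n+H)$. Finally,

$$
|M|-n=n\int_W(z-1)f_0+(M*\phi)(W^c)+O(1).
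$$

Both bounds on $L$ follow. ∎

If $\chi$ is smooth, (9) also bounds the deviation for $\chi g$, with the right side multiplied by $\sup_W(|\chi|+|\chi'|)$. To see this, write $\chi$ as a constant plus an integral of indicators of half-lines.

Fix disjoint intervals $N_j\subset[-R,R]$ centred at the $\xi_j$, and let $\Delta(x)=\min_j|x-\xi_j|$. The next lemma is a form of strong identifiability (Chen 1995).

**Lemma 10** *Let $n^{-1/2}\le\varepsilon\le n^{-c}$ and $H(M)^2\lessapprox n\varepsilon^2$. Then, for all Borel sets $B$ and all $j$,*

$$
|(M*\phi)(B)-nf_0(B)|\lessapprox n\varepsilon\sqrt{f_0(B)}+n\varepsilon^2,\tag{10}
$$

$$
\int\min(1,\Delta^2)\,dM+|M(N_j)-nw_j|+\Big|\int_{N_j}(x-\xi_j)\,dM\Big|\lessapprox n\varepsilon.\tag{11}
$$

*On $W$, the contribution of the inner atoms to $z$ lies in $[1-d,1+d]$, where $d=\omega^C\varepsilon$.*

*Proof* The identity $z-1=2(\sqrt z-1)+(\sqrt z-1)^2$ and the Cauchy–Schwarz inequality give (10).

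Constants, and functions $q(x)e^{-x^2/4}$ with $q$ a polynomial, are convolutions of $\phi$ with bounded functions. Their integrals against $M-n\sum_jw_j\delta_{\xi_j}$ are therefore $\lessapprox n\varepsilon$ in absolute value. Choose $q$ so that $1-qe^{-x^2/4}$ and its derivative vanish at every $\xi_j$, and add a large multiple of $e^{-x^2/4}\prod_j(x-\xi_j)^2$. The result vanishes at the $\xi_j$ and dominates $c\min(1,\Delta^2)$. This bounds the first term in (11), and Hermite interpolation at the $\xi_j$ then bounds the other two.

The last claim follows from a first order Taylor expansion of $\phi_x$ on each $N_j$. ∎

### A.2 The auxiliary variable

Let $\bar\sigma=\min\{\sigma,\,2\sigma/(1+\sigma s^2)\}$. For $\varepsilon$ as in Lemma 10, define $y_*\in(0,\ell]$ by $e^{-y_*^2/2}=\varepsilon^2$. Put $x_*=y_*\sigma s^2/(1+\sigma s^2)$ and

$$
u(x)=\begin{cases}\varepsilon e^{x^2/2},&|x|\le y_*/2,\\ e^{-(y_*-|x|)_+^2/2},&|x|>y_*/2.\end{cases}
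$$

The same two branches appear in the detection of sparse normal mixtures (Donoho and Jin 2004). Completing squares gives

$$
\phi_x(|y|>y_*)+\varepsilon\Big(\int_{-y_*}^{y_*}\frac{\phi_x^2}{f_0}\Big)^{1/2}\lessapprox u(x),\qquad\int u^\sigma d\alpha_0\lessapprox\varepsilon^{\bar\sigma}.\tag{12}
$$

For the second bound, note that $u(x)^\sigma e^{-x^2/(2s^2)}$ has maximum $\varepsilon^{\bar\sigma}$. This is attained at $0$ if $\sigma s^2\le1$, and at $x_*$ otherwise.

**Lemma 11** *If $1/\omega\le K\le n\varepsilon^{2-\bar\sigma}$, then $\int e^Ld\mathbb P_K\ge\exp(-\omega^Cn\varepsilon^2)$ on the event of Lemma 9.*

*Proof* The region $\{m>1/u(x)\}$ has intensity $CK\int u^\sigma d\alpha_0\lessapprox n\varepsilon^2$. Require it to contain exactly $k$ atoms, one in each box $[nw_j,nw_j+1]\times[\xi_j,\xi_j+1/n]$.

The remaining atoms form an independent measure $M'$ with $\mathbb E\int u\,dM'\lessapprox n\varepsilon^2$. Require $\int u\,dM'$ to be at most twice its mean. The two requirements hold together with probability at least $\exp(-\omega^Cn\varepsilon^2)$.

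On this event $z\ge1/2$ on $W$. By Minkowski's inequality and (12),

$$
H^2\lessapprox1+\int_{-y_*}^{y_*}\frac{(M'*\phi)^2}{nf_0}+(M'*\phi)(|y|>y_*)\lessapprox1+\frac{(\int u\,dM')^2}{n\varepsilon^2}+\int u\,dM'\lessapprox n\varepsilon^2.
$$

Apply Lemma 9. ∎

Define

$$
\bar a=\frac{\sigma+\gamma(1-\sigma)}{2\sigma+\gamma(2-\bar\sigma)},\qquad\varepsilon_n=n^{-\bar a},\qquad K_n=n\varepsilon_n^{2-\bar\sigma}.
$$

Then $t_n=nK_n^{-1/\sigma}$ is a positive power of $n$, and $t_n^\gamma=n\varepsilon_n^2$. Moreover $\bar a=a$ if $\sigma s^2\le1$, and $\bar a<1/2$ if $\gamma>0$.

**Lemma 12** *If the index is at most $\gamma$, then $1/\omega\le K\lessapprox K_n$ w.h.p. If the index is $\gamma>0$, then $K\approx K_n$ w.h.p.*

*Proof* Since $\pi_n$ is nondecreasing, Proposition 4 shows that $K$ is stochastically larger than a standard exponential variable. So $K\ge1/\omega$ w.h.p.

Splitting the integral in (4) at $\tau=K_n^{1/\sigma}/2$ gives $\pi_n(K_n)\ge h(2t_n)-e^{-n/2}$. Integrating over $[K_n,2K_n]$ and using Lemma 11, we find that the total mass of (4) is at least $\exp(-\omega^Cn\varepsilon_n^2)$.

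Write $P=M/|M|$, so that

$$
e^{L(M)}=e^{L(nP)}E(M),\qquad E(M)=e^{n-|M|}(|M|/n)^n.
$$

With $E$ in place of $e^L$, the measure (4) has mass $\sigma\Gamma(n)e^nn^{-n}$, which is at most 1 for large $n$. Lemma 9 thus gives $H(nP)^2\lessapprox n\varepsilon_n^2$ w.h.p.

Take $\varepsilon=\varepsilon_n$. If $\sigma s^2\le1$, let $J=[R,R+1]$, so that $P(J)\lessapprox\varepsilon_n$ by (11). Otherwise let $J=[x_*,x_*+1]$, so that $P(J)\lessapprox\varepsilon_n^2/u(x_*)$ by (10) with $B=(y_*,\infty)$. In both cases $P(J)\le\varepsilon'$ w.h.p., for a deterministic $\varepsilon'$ such that

$$
A:=\alpha_0(J)(4\varepsilon')^{-\sigma}\gtrapprox\varepsilon_n^{\bar\sigma-2\sigma}.
$$

Let $\Psi(K)=\max_{0\le t\le1}\{Kt^\sigma-(n-1)t\}$. Then $\pi_n\le e^\Psi$. On $\{P(J)\le\varepsilon'\}$ we have, for $t\in[0,1]$,

$$
E(M)\le(1-t/4)^{-n}e^{-t|M|/4}\le\exp\{(n-1)t-tM(J)/(4\varepsilon')\}.
$$

By the stable Laplace transform, the $\mathbb P_K$-integral of $E$ over this event is at most $e^{-\Psi(AK)}$. As $\Psi$ is convex, $\Psi(0)=0$ and $A\ge2$, the choice $t=\varepsilon_n^2$ gives

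$$
\Psi(AK)-\Psi(K)\ge\tfrac12\Psi(AK)\ge\tfrac12n\varepsilon_n^2\,(\omega^{-C}K/K_n-1).
$$

Since $L(nP)\le\omega^C$, integration over $K$ proves that $K\lessapprox K_n$ w.h.p.

Finally, suppose that the index is $\gamma>0$. For $1/\omega\le K\le K_n$,

$$
\pi_n(K)\le h\big((n-1)K^{-1/\sigma}\big)\le\exp\{-\omega^{-1}n\varepsilon_n^2(K_n/K)^{\gamma/\sigma}\}.
$$

Together with $L\le\omega^C$, this proves that $K\gtrapprox K_n$ w.h.p. ∎

From now on we condition on $K$, and all statements are uniform over the range in Lemma 12. Let $\varepsilon$ be the least number $2^in^{-1/2}$, $i\ge0$, with $K\le n\varepsilon^{2-\bar\sigma}$. It takes $O(\log n)$ values, and $K\ge n\varepsilon^{2-\bar\sigma}/4$ unless $n\varepsilon^2=1$. We have $\varepsilon\lessapprox\varepsilon_n$, and $\varepsilon\approx\varepsilon_n$ when the index is $\gamma>0$.

By Lemmas 9 and 11, the posterior density with respect to $\mathbb P_K$ is at most $\exp(\omega^Cn\varepsilon^2-cH^2)$. Hence the hypothesis of Lemma 10 holds w.h.p.

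### A.3 The outer atoms

Let $\zeta\ge0$ be a deterministic even convex function, which depends on $K$ only through $\varepsilon$. Call $\zeta$ a *floor* if, w.h.p., the outer atoms contribute at least $\zeta$ to $z$ on $W$, even after any one of them is removed. Put

$$
p(x)=\phi_x(W^c)+\tfrac12\int_W\phi_x\min(\zeta,1).
$$

This function is even and nondecreasing in $|x|$.

**Lemma 13** *(i) Let $|t|\le\ell$, let $B>0$ be deterministic, and let $I\subset W$ be an interval of length at least 1. Suppose that, w.h.p., for all $x\in[t,t+1]$,*

$$
\phi_x(I^c)+\int_I\phi_x(1-1/z)_++\Big(\int_I\frac{\phi_x^2}{nf_0}\Big)^{1/2}\lessapprox B.\tag{13}
$$

*If $KB^\sigma e^{-t^2/(2s^2)}\ge\omega^C$ for a large enough $C$, then w.h.p. the atoms in $[t,t+1]$, less any one of them, have total mass $\gtrapprox KB^{\sigma-1}e^{-t^2/(2s^2)}$.*

*(ii) Let $\zeta$ be a floor, and let $g\ge0$ be deterministic and depend on $K$ only through $\varepsilon$. Then, w.h.p.,*

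$$
\sum_{\rm outer}g(m,x)\le\omega^2n\varepsilon^{2-\bar\sigma}\int g(m,x)e^{-m(p(x)-2d)}\rho(m)\,dm\,\alpha_0(dx).\tag{14}
$$

*In particular, w.h.p. every outer atom with $p(x)\ge4d$ has $m\le\omega/p(x)$.*

*Both parts may be applied simultaneously to $O(\ell)$ choices of $t$ or $g$.*

*Proof* (i) The function $q=1_I\phi_x/(M*\phi)$ is log-concave, so (9) applies to $q$ and $q^2$. Since $z\ge1/2$ and $nf_0\gtrapprox1$ on $W$, both $\sup q$ and $(n\int q^2f_0)^{1/2}$ are $\lessapprox$ the third term in (13). Therefore

$$
L(M+m\delta_x)-L(M)\ge m\sum_iq(Y_i)-m-m^2\sum_iq(Y_i)^2\ge-\omega^C(mB+m^2B^2).
$$

The right side is at least $-2$ on a box $[m_0,2m_0]\times[t,t+1]$ with $m_0\approx1/B$. This box has prior intensity $\Lambda\approx KB^\sigma e^{-t^2/(2s^2)}$.

Let $Z(M)$ count the atoms in the box. Apply (8) to the indicator of the box divided by $1+Z(M)$. The left side is at most 1, so Markov's inequality gives $1+Z\ge\Lambda/\omega$ w.h.p.

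(ii) Put $z_-=1-d+\zeta$ and apply (8) to $g(m,x)1\{z_M\ge z_-\text{ on }W\}$. On this event the likelihood ratio in (8) is at most

$$
e^{-m}\prod_i1_W(Y_i)\Big\{1+\frac{m\phi_x(Y_i)}{nf_0(Y_i)z_-(Y_i)}\Big\}.
$$

This bound does not involve $M$. Its expectation over the data is at most $\exp\{-m+m\int_W\phi_x/z_-\}$. That is at most $e^{-m(p(x)-2d)}$, because $1-1/z_-\ge\min(\zeta,1)/2-2d$.

Markov's inequality, first for the data and then for the posterior, gives (14). For the final assertion, take $g=1\{p(x)\ge4d,\ m>\omega/p(x)\}$, for which the right side of (14) is less than 1. ∎

Suppose now that $\sigma s^2\le1$, so that $\bar\sigma=\sigma$. Define

$$
v_0=1,\qquad 1/v_{i+1}=1/s^2+(1-\sigma)v_i,\qquad\beta(v)=v/(1+v).
$$

The map $v_i\mapsto v_{i+1}$ is decreasing and strictly contracts $\log v$. Hence the even terms decrease, and the odd terms increase, to its fixed point $v_\infty\le1$. This fixed point increases with $s$, and (6) says that $\beta(v_\infty)=a$ when $s=s_\gamma$.

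Let $\mathrm U(v)$ be the statement that, w.h.p.,

$$
\int_W\phi_x(1-1/z)_+\lessapprox\varepsilon e^{vx^2/2}\quad\text{for all }x.
$$

The Cauchy–Schwarz inequality and $H^2\lessapprox n\varepsilon^2$ give $\mathrm U(1)$.

**Lemma 14** *Let $(v,v',v'')=(v_{2i},v_{2i+1},v_{2i+2})$ and assume $\mathrm U(v)$. Put*

$$
N(x)=n\varepsilon^2e^{-(s^{-2}-\sigma v)x^2/2}.
$$

*For a large constant $C_1$, let $X$ be the largest $x\in[0,\ell]$ with $N(x)\ge\omega^{C_1}$, or $0$ if there is none.*

*(i) The following is a floor, where $t$ ranges over the integers and an empty maximum is zero:*

$$
\zeta(y)=\omega^{-C}\varepsilon\max_{R+1<|t|\le X}\exp\Big\{ty-\frac{t^2}{2\beta(v')}\Big\}.
$$

*There is $x_0>0$, with $e^{x_0^2/2}=\omega^{C_2}$, such that $p(x_0)\ge4d$ whenever $X\ge x_0$.*

*(ii) If $\varepsilon n^{\beta(v')}\lessapprox1$, then w.h.p.*

$$
|z(y)-1|\lessapprox\varepsilon e^{\beta(v'')y^2/2}\quad\text{on }W,\tag{15}
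$$

*and $\mathrm U(v'')$ holds.*

*Proof* (i) Take $I=W$ in (13). The first and third terms are $\lessapprox n^{-1/2}e^{x^2/2}$. Since

$$
s^{-2}-\sigma v=1/v'-v\ge2(1-v),
$$

we have $n^{-1/2}e^{x^2/2}\le\varepsilon e^{vx^2/2}$ whenever $N(x)\ge1$. So Lemma 13(i) applies with $B=\varepsilon e^{vt^2/2}$. It gives mass $\gtrapprox n\varepsilon e^{-t^2/(2v')}$ in each of the intervals $[t,t+1]$, and hence $\zeta$ is a floor.

Put $x_2=\ell/(1+v')\ge\ell/2$. Taking $t$ within 1 of $v'x$, and $y$ within 1 of $(1+v')x$, we get

$$
p(x)\gtrapprox\min\{e^{-v'^2x^2/2},\ \varepsilon e^{v'x^2/2}\}\qquad\text{for }C\le|x|\le\min(X,x_2).\tag{16}
$$

This proves the claim about $x_0$ when $C_2$ is large.

(ii) We first remove the term $2d$ from (14). If $X\ge x_0$, put $x_1=x_0$, so that $p-2d\ge p/2$ for $|x|\ge x_1$.

If $X<x_0$, then $n\varepsilon^2\lessapprox1$. Define $x_1>0$ by $e^{x_1^2/2}=\omega^{C_3}$. Apply (10) to $\{|y|>2x_1\}$ and subtract the contribution of the inner atoms. Every atom with $|x|\ge x_1$ then satisfies

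$$
m\lessapprox n\varepsilon e^{-x_1^2/2}+n\varepsilon^2e^{x_1^2/2},
$$

with a constant independent of $C_3$. For large $C_3$ this gives $md\le1$.

In either case, up to a constant factor, (14) holds for the atoms with $|x|\ge x_1$ with the weight $e^{-mp(x)/2}$. Define

$$
\bar m(x)=\begin{cases}\varepsilon^{-1}e^{-v'x^2/2},&|x|\le x_2,\\ e^{(\ell-|x|)_+^2/2},&|x|>x_2.\end{cases}
$$

There are two kinds of location.

* If $x_1\le|x|\le\min(X,x_2)$ or $|x|>x_2$, then $p\gtrapprox1/\bar m$. In the first range this follows from (16) and the hypothesis of (ii), and in the second from the term $\phi_x(W^c)$. Hence $\int me^{-mp/2}\rho(m)\,dm\lessapprox\bar m^{1-\sigma}$.
* If $\max(X,x_1)\le|x|\le x_2$, then $n\varepsilon^{2-\sigma}\bar m^{-\sigma}e^{-x^2/(2s^2)}\le N(x)\lessapprox1$. By (14), w.h.p. no atom there has $m>\omega^C\bar m$. For smaller masses, $\int_0^{\omega^C\bar m}m\rho(m)\,dm\lessapprox\bar m^{1-\sigma}$.

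Apply (14) at each point $y$ of a grid of mesh at most 1 that contains the endpoints of $W$. The atoms with $|x|\ge x_1$ contribute to $z(y)$ an amount

$$
\lessapprox\varepsilon^{2-\sigma}\int\bar m(x)^{1-\sigma}e^{-x^2/(2s^2)+xy-x^2/2}dx.\tag{17}
$$

On $|x|\le x_2$, the integrand times $\varepsilon^{2-\sigma}$ equals $\varepsilon e^{xy-x^2/(2\beta(v''))}$, which is at most $\varepsilon e^{\beta(v'')y^2/2}$. At $x_2$, the function $\bar m$ jumps by the factor $\varepsilon n^{\beta(v')}\lessapprox1$. For $x>x_2$ and $y\le\ell$, the logarithmic derivative of the integrand is at most $\sigma(\ell-x)_+-x/s^2\le0$. Allowing $y\le\ell+R$ costs a factor $e^{O(\ell)}$, and negative $x$ are symmetric. So (17) is bounded as in (15).

The outer atoms with $|x|<x_1$ have total mass $\lessapprox n\varepsilon$. They obey the same bound, because

$$
e^{xy-x^2/2}\le e^{x_1^2/(2v'')}e^{\beta(v'')y^2/2}.
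$$

Convexity of $y\mapsto\sum me^{xy-x^2/2}$ extends the bound from the grid to $W$, and Lemma 10 handles the inner atoms. Integrating (15) against $\phi_x$ gives $\mathrm U(v'')$. ∎

### A.4 The inner atoms

We next show that no true component is shared among several atoms. The idea is to replace $k+1$ atoms by $k$ atoms with the same generalized moments, as in the principal representations of Karlin and Studden (1966). Here $s$ is arbitrary.

**Lemma 15** *Suppose that $\varepsilon\le n^{-1/3-c}$ and $K\le n^{\sigma-c}$. Then, for some $c'>0$, w.h.p. there is for each $j$ an atom with $|m/n-w_j|+|x-\xi_j|\le n^{-c'}$.*

*Proof* Call an atom *large* if $m>n^{2/3}$, and let $Z$ be the total mass of the other atoms. Under $\mathbb P_K$,

$$
\log\mathbb E\exp(n^{-2/3}Z)\le CKn^{-2\sigma/3}\le Cn\varepsilon^2.
$$

The bound on the posterior density gives $Z\lessapprox n^{5/3}\varepsilon^2\le n^{1-2c}$ w.h.p. By (11), all large atoms have $\Delta(x)\le n^{-c/3}$. Let $\mathcal E$ be the event that these bounds and $H^2\lessapprox n\varepsilon^2$ hold.

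*Step 1: replacement.* Fix $j_0$ and $M\in\mathcal E$. Let $\nu\le M$ consist of one large atom $(m_j,x_j)$ in each $N_j$, and a further large atom $(m,x)$ in $N_{j_0}$ with $m\le m_{j_0}$. Put $Q=\int\Delta^2d\nu\lessapprox n\varepsilon$.

Let $\Gamma(x,x')=\int_W\phi_x\phi_{x'}/f_0$, and let $\mathcal U$ be the span of the $2k$ functions $\Gamma(\cdot,\xi_j)$ and $\partial_2\Gamma(\cdot,\xi_j)$. Their matrix of values and derivatives at the $\xi_j$ is a Gram matrix with a nonsingular limit. So $\mathcal U$ has a basis $\mathbf A$ dual to these values and derivatives, and $\mathbf A$ is bounded in $C^2[-R,R]$ uniformly in $n$.

Use the coordinates $\lambda=(m_j,\mu_j)_{j\le k}$, where $\mu_j=m_j(x_j-\xi_j)$, and put $\Phi(\lambda)=\sum_jm_j\mathbf A(x_j)$. For a small constant $c_0$, we have $\|D\Phi-\mathrm{Id}\|\le1/2$ on the convex cone $\{|\mu_j|<c_0m_j\text{ for all }j\}$.

Let $\lambda^1$ be obtained from $\lambda$ by adding $(m,m(x-\xi_{j_0}))$ to its $j_0$-th pair. Then $\Phi(\lambda^1)=\Phi(\lambda)+m\mathbf A(x)+O(Q)$. The distance from $\lambda^1$ to the boundary of the cone is at least a multiple of $n^{2/3}$, which is much larger than $Q$. By the contraction principle there is $\lambda^\circ=\lambda^1+O(Q)$, unique in the cone, such that

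$$
\Phi(\lambda^\circ)=\Phi(\lambda)+m\mathbf A(x).
$$

For fixed $(m,x)$, the map $\lambda\mapsto\lambda^\circ$ is injective, its Jacobian is bounded below, and $m_j^\circ/m_j\in[1/2,3]$.

Let $\nu^\circ$ be the corresponding measure with $k$ atoms. Its atoms satisfy $\Delta\le2n^{-c/3}$, and $\int\Delta^2d\nu^\circ=O(Q)$. Put $M^\circ=M-\nu+\nu^\circ$, $z^\circ=z_{M^\circ}$ and $\psi=(\nu-\nu^\circ)*\phi$.

*Step 2: a sign.* The function $G(x')=\int_W\psi\phi_{x'}/f_0$ has a double zero at every $\xi_j$. By the rule of signs, $\psi$ changes sign at least $2k$ times in $W$. On the other hand, $\nu-\nu^\circ$ has at most $2k$ sign changes.

A second use of the rule shows that both counts equal $2k$, and that neither $\psi$ nor $G$ has further zeros. The rightmost atom of $\nu-\nu^\circ$ is therefore positive. So $\psi>0$ near the right end of $W$, and $G(x')>0$ for large $x'$. Hence $G\ge0$, and

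$$
\int_W\psi=\sum_jw_jG(\xi_j)=0,\qquad\int_W\psi z^\circ=\frac1n\int G\,dM^\circ\ge0.\tag{18}
$$

In particular, $|M|-|M^\circ|=\psi(W^c)=O(1)$.

*Step 3: the likelihood.* Expand each $\phi_x$ in $\psi$ about the nearest $\xi_j$, to a sufficiently high fixed order. This gives $\psi/f_0=\chi+O(n^{-2})$ on $W$, where $\chi$ belongs to a fixed finite dimensional space of functions of polynomial growth.

Let $r^2=\int\chi^2f_0$. The coefficients of $\chi$ are $O(Q)$, so $r\lessapprox n\varepsilon$. Also $|\chi|+|\chi'|\lessapprox r$ on $W$. Consequently $z^\circ\ge1/2$ on $W$ and $\int_W(\sqrt{z^\circ}-1)^2f_0\lessapprox\varepsilon^2$, and

$$
L(M)-L(M^\circ)\le\frac1n\sum_i\frac{\chi}{z^\circ}(Y_i)-\frac1{4n^2}\sum_i\Big(\frac{\chi}{z^\circ}\Big)^2(Y_i)+O(1).\tag{19}
$$

With probability tending to one, all $\chi$ in the finite dimensional space satisfy

$$
\Big|\frac1n\sum_i\chi(Y_i)-\int_W\chi f_0\Big|\le\frac{r(\log n)^{1/4}}{\sqrt n},\qquad\sum_i\chi(Y_i)^2\ge\frac{nr^2}2.
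$$

By (9), only $\lessapprox n\varepsilon^2$ observations have $z^\circ>4$. So the quadratic term in (19) is at most a negative multiple of $r^2/n$.

For the linear term, apply the weighted form of (9) to the positive and negative parts of $1-1/z^\circ$. It follows that this term equals $\int_W\chi f_0/z^\circ+O(r(\log n)^{1/4}/\sqrt n)$. Since

$$
1/z^\circ=2-z^\circ+(z^\circ-1)^2/z^\circ,
$$

(18) bounds the integral above by $\omega^Cr\varepsilon^2+o(1)$. As $\omega^C\varepsilon^2\le n^{-1/2}$, maximizing over $r$ gives

$$
L(M)-L(M^\circ)\le C\sqrt{\log n}\le\log\omega.\tag{20}
$$

*Step 4: counting.* Let $T$ be the sum of $(m/n)\prod_j(m_j/n)$ over all choices of $\nu$ in Step 1. Write the posterior mean of $T1_{\mathcal E}$ by the Mecke formula for $k+1$ atoms. For fixed $(m,x)$, change variables from $\lambda$ to $\lambda^\circ$.

The Jacobian, the weights and the intensities of the $k$ atoms contribute bounded factors, and (20) compares the likelihoods. The Mecke formula for $k$ atoms then gives

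$$
\mathbb E[T1_{\mathcal E}]\le C\omega\int_0^{2n}\frac mnK\rho(m)\,dm\;\mathbb E\big[(|M|/n)^k1\{|M|\le3n\}\big]\lessapprox Kn^{-\sigma}.
$$

So $T\lessapprox n^{-c}$ w.h.p. On $\mathcal E$, the large atoms in each $N_j$ have total mass $nw_j+O(n^{1-c'})$. It follows that those in $N_{j_0}$, other than the largest, have total mass at most $CnT$. ∎

### A.5 Completion of the proof

*Part (i).* Here $\sigma s^2<1$, $\varepsilon\lessapprox n^{-a}$ and $\beta(v_\infty)<a$. Lemma 14(ii) applies at every step. After finitely many steps $\beta(v'')<a$, and (15) gives $\sup_W|z-1|\le n^{-c}$ w.h.p.

Lemma 15 also applies, since $a>1/3$ and $K_n=(n/t_n)^\sigma$. Its $k$ atoms therefore have shares $r_j(y)+O(n^{-c})$, uniformly on $W$. The other shares sum to $O(n^{-c})$. Averaging in (5), we obtain

$$
\sup_{W\times W}|S-S_0|\le n^{-\eta/2},\tag{21}
$$

which proves (7).

*Part (ii).* We show that, w.h.p., every atom has share at most $n^{-c}$ throughout an interval $I_n=[(1-c_1)\ell,\ell]$, for a small $c_1>0$. This suffices by (5), because $I_n$ contains $\gtrapprox n^{1-(1-c_1)^2}$ observations.

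Suppose that a floor satisfies $\zeta\ge n^c$ on $I_n$. For $y\in I_n$ we then have $p(x)\gtrapprox\phi_x(y)$ and $(M*\phi)(y)\gtrapprox n^c$. By Lemma 13(ii), every outer atom with $p(x)\ge4d$ has share $\lessapprox n^{-c}$ on $I_n$. It remains to find such a floor and to treat the other atoms.

First let $\sigma s^2\le1$. Then $\varepsilon\approx n^{-a}$ and $\beta(v_\infty)>a$. Let $v'$ be the first odd term with $\beta(v')>a$, and let $v$ be the preceding term. Lemma 14(ii), applied at the earlier steps, gives $\mathrm U(v)$. Moreover,

$$
s^{-2}-\sigma v\le\frac1{v_\infty}-v_\infty<\frac{1-2a}{a(1-a)}.
$$

Since $a<1/2$, it follows that $N(a\ell)$ exceeds a positive power of $n$, so $X\ge a\ell$. Taking $t=\lfloor a\ell\rfloor$ in Lemma 14(i) gives

$$
\zeta(y)\gtrapprox n^{a\{1-2c_1-a/\beta(v')\}}\quad\text{on }I_n.
$$

The exponent is positive for small $c_1$. We have $p\ge4d$ for $|x|\ge x_0$. By Lemma 10, the atoms with $|x|<x_0$ contribute at most $1+d+n^{-a+O(\sqrt\eta)}\le2$ to $z$. So their shares are also polynomially small.

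Now let $\sigma s^2>1$. Then $n\varepsilon^2\approx n^{1-2\bar a}$, and $y_*/\ell=\sqrt{2\bar a}+O(\eta)$ is bounded away from 1. By (12) and the Cauchy–Schwarz inequality, (13) holds with $I=[-y_*,y_*]$, $t=\pm x_*$ and $B=u(x_*)$. Since $KB^\sigma e^{-x_*^2/(2s^2)}\approx n\varepsilon^2$, Lemma 13(i) gives the floor

$$
\zeta(y)=\omega^{-C}e^{x_*(|y|-y_*)}.
$$

This is polynomially large on $I_n$ for small $c_1$. For $|x|\ge y_*/2$ we have $p(x)\gtrapprox\sqrt\varepsilon$, so $p(x)\ge4d$.

For $|x|<y_*/2$, (10) with $B=(y_*,\infty)$ gives $m\phi_x(y_*)\lessapprox n\varepsilon^2$. Such an atom contributes $\lessapprox e^{y_*(y-y_*)/2}$ to $z(y)$ on $I_n$. Its share is polynomially small, because $x_*/y_*$ is a constant greater than $1/2$.

*Part (iii).* Here $n\varepsilon^2\lessapprox1$, and Lemma 15 applies. Let $z_{\rm out}$ be the contribution of the outer atoms to $z$. Since $z_{\rm out}f_0/\phi$ is convex, we have $z_{\rm out}\gtrapprox z_{\rm out}(y)$ on $[y-1,y]$ or on $[y,y+1]$, whenever $|y|\le\ell$. Thus $H^2\lessapprox1$ gives

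$$
nf_0(y)\min\{z_{\rm out}(y),1\}^2\lessapprox1.
$$

Hence $|z-1|\lessapprox n^{-b/4}$ on the set where $e^{-y^2/2}\ge n^{b/2-1}$. Only $\lessapprox n^{b/2}$ observations lie outside this set, and we conclude as in part (i). ∎

## Appendix B: Proof of Theorem 7

Case (a) follows from (7), so let $k\ge2$. Complete linkage is sensitive to small perturbations, and we first strengthen (21). Symbols introduced below are local to this appendix.

### B.1 Smoothness and concavity

The shares form an exponential family in $y'$. Therefore

$$
|\partial_{y'}^3S(y,y')|\le C\,\mathbb E\Big[\sum_{(m,x)}p_{m,x}(y')|x|^3\,\Big|\,\mathbf Y\Big].
$$

If $Y_i\le y'\le Y_{i'}$, stochastic monotonicity of this family bounds the expectation by $\mathbb E[|X_i|^3+|X_{i'}|^3\mid\mathbf Y]$. This is $O(\ell^3)$: given $\Pi_n$, each $X_i$ is normal with mean in $W$ and variance at most 1. Interpolating between this bound and (21), the first two $y'$-derivatives of $S-S_0$ tend to zero, uniformly for $y\in W$ and $y'$ in a fixed compact interval.

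The set $\{y':S_0(y,y')>1/2\}$ is an interval, because at most one of the coefficients $r_j(y)-1/2$ is positive. On this set,

$$
\partial_{y'}^2\log S_0=\sum_{j<j'}r_j(y')r_{j'}(y')(\xi_j-\xi_{j'})^2\Big\{\frac{r_j(y)r_{j'}(y)}{S_0(y,y')^2}-1\Big\}<0.\tag{22}
$$

### B.2 Merges above level one half

Fix a small $\kappa>0$, depending on $\delta$. Then fix a much smaller $\epsilon>0$, and put $\alpha=\epsilon^{1/3}$. Constants in $O(\cdot)$ may depend on $\kappa$.

The *territory* of component $j$ is the interval $\{r_j>1/2\}$. A point in it has *depth* $1-r_j(y)$. The maximizer of $r_j$, which is infinite for $j=1,k$, divides the territory into its two *sides*.

If $k\ge3$, choose $D$ so that $e^{-D^2/2}\le\epsilon\min_jw_j$. Then $\sup r_j\ge1-\epsilon$. By stochastic monotonicity, $r_j+r_{j+1}\ge1-2\epsilon$ between the maximizers of $r_j$ and $r_{j+1}$. For $k=2$ both statements hold without separation. Thus two points of one territory, with depths $t$ and $t'$, satisfy

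$$
S=\begin{cases}g(t,t')+O(\epsilon)&\text{on the same side},\\(1-t)(1-t')+O(\epsilon)&\text{on opposite sides},\end{cases}\qquad g(t,t')=(1-t)(1-t')+tt'.
$$

With probability tending to one, each $r_j$ changes by at most $\epsilon$ between consecutive observations, and every territory contains observations of depth at most $2\epsilon$.

Put $t_+=1/2-\kappa$ and $c_+=g(t_+,t_+)=1/2+2\kappa^2$. Since $S_0>1/2$ is possible only within a territory, merges above level $c_+$ stay within territories.

**Lemma 16** *With probability tending to one, at level $c_+$ each observation of depth at most $1/2-2\kappa$ belongs to a group that contains an observation of depth at most $2\alpha$.*

*Proof* *End territories.* Take $j=1$, and call a point *deep* if its depth exceeds $2\alpha$. Suppose that $y'$ is deep and $S(y,y')>c_+$. By (22), $\log S_0(y,\cdot)$ is strictly concave on $(-\infty,y']$. It has a finite limit at $-\infty$, so its derivative is negative. Using convergence of derivatives at depths at least $\alpha$, and (21) at smaller depths, we get

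$$
S(y,y'')>S(y,y')\quad\text{for all }y''<y'\text{ in }W.\tag{23}
$$

By induction, deep observations cease to be singletons in order of depth, and each joins a group with a member that is not deep. Indeed, by (23), such a group prefers the shallowest deep singleton to the others. Also by (23), a deep singleton prefers such a group to another deep singleton.

At level $c_+$ no deep singleton has depth at most $1/2-2\kappa$. Otherwise the next observation would also be a singleton, and their similarity would exceed $c_+$.

*Interior territories.* These are bounded. By (22), $\log S(y,\cdot)$ is strictly concave between any two points where $S(y,\cdot)\ge c_+$.

We claim that groups consist of consecutive observations. Suppose that $I_1$ and $I_3$ are the first non-adjacent groups to merge, at level $c$, with $I_2$ between them. The kernel $S$ is positive semidefinite, so one of the two, say $I_1$, has $S(y,y)\ge c$ for all its members. Strict log-concavity then makes the similarity of $I_1$ and $I_2$ exceed $c$, a contradiction.

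Call the group of the shallowest observation the *core*. Every other group lies on one side. Write the current level as $g(t,t)$, with $t\le t_+$. Two facts hold at every stage.

* A group with at least two members has depths at most $t+O(\epsilon)$. Indeed, its deepest member is grouped with a consecutive observation.
* Every group other than the core reaches depth $t-O(\epsilon)$. Otherwise, by the first fact, its similarity with the next group outwards would exceed the current level.

So both neighbours of the core end at depth $t+O(\epsilon)$. If the core reaches depths $t_L$ and $t_R$ on the two sides, its similarity with its right neighbour is

$$
\min\{(1-t_L)(1-t),\ g(t_R,t)\}+O(\epsilon),\tag{24}
$$

and symmetrically on the left.

Suppose that the core absorbs its right neighbour at $t=t_1\ge\alpha$. Afterwards $t_R=t_1+O(\epsilon)$, and (24) gives $t_L\le t_1-t_1^2+O(\epsilon)$. Let its next merge occur at $t=t_2\ge t_1$. Its similarity on the left is then at most $(1-t_1)(1-t_2)+O(\epsilon)$. Its similarity on the right is at least $(1-t_1)(1-t_2)+\alpha^2/2-O(\epsilon)$. So it merges on the right again.

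Hence, once $t\ge\alpha$, the core grows on one side only. At level $c_+$ we may therefore assume that $t_L\le\alpha+O(\epsilon)$. The left neighbour starts at depth at most $2\alpha$ and reaches $t_+-O(\epsilon)$. The first term in (24) is $1/2+\kappa-O(\alpha)$, which exceeds $c_+$ by a fixed amount. So the second term forces $t_R\ge t_+-O(\epsilon)$. ∎

### B.3 The final cut

Consider a group at level $\delta$, and suppose that it has a member with $r_j\ge1/2+2\kappa$. By Lemma 16 it has a member with $r_j\ge1-2\alpha$. All its members then have $r_j\ge\delta-O(\alpha)$. By Lemma 16 again, none of them has $r_{j'}\ge1/2+2\kappa$ for an index $j'\ne j$.

An observation whose probabilities $r_{j'}$ are all below $1/2+2\kappa$ has two consecutive ones above $1/2-3\kappa$. Its other probabilities sum to at most $2\epsilon$. So the group just considered lies in $\{r_j\ge1/2-3\kappa\}$.

If a group consists only of such borderline observations, their pairs of consecutive indices intersect pairwise. These pairs then have a common index $j$, and the same inclusion holds.

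Two groups in the same set $\{r_j\ge1/2-3\kappa\}$ have similarity at least $(1/2-3\kappa)^2-o(1)$. When $k=2$, it is at least $1/2-3\kappa-o(1)$. For small $\kappa$ this exceeds $\delta$, so there are at most $k$ groups. Observations of depth at most $2\alpha$ in different territories have similarity $O(\alpha)<\delta$, so there are at least $k$. ∎
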